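# A stabilized SQP method: limit multipliers and nonconvergence on trace minimization

Claude

*Autonomous unpublished manuscript*

The stabilized sequential quadratic programming (SQP) method of Gill, Kungurtsev & Robinson uses the least eigenvalue of an augmented Lagrangian Hessian to obtain second-order stationary limit points. This paper asks which solutions can be the limit of the whole sequence of iterates when the solutions are not isolated. Two results are established. (i) For polynomial problems, and more generally for problems definable in an o-minimal structure, only finitely many Lagrange multipliers can occur at limits where the active-constraint gradients are independent, strict complementarity holds and the multiplier safeguard is inactive. The finite set depends only on the problem, and no growth condition or error bound is assumed. (ii) The method is applied to the problem of finding the $K$ smallest eigenvalues of a symmetric matrix by trace minimization. If these eigenvalues are not all equal, the safeguard is large enough and the Hessian approximations satisfy the assumption of the original analysis, then the iterates fail to converge from every starting point. The multipliers cross the full diameter of the optimal multiplier set infinitely often, and the number of iterations needed to terminate with tolerance $\tau$ is at least of order $\tau^{-1/2}$.

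*Keywords:* nonlinear programming; stabilized SQP; augmented Lagrangian; negative curvature; nonisolated solutions; orthogonality constraints.

## 1. Introduction

Consider the nonlinear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0, \tag{NP}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H(x,y)$ for the Hessian of $f(x)-c(x)^Ty$ with respect to $x$.

Stabilized SQP methods regularize the linearized constraints with a parameter $\mu$ that is tied to the optimality residual (Wright, 1998; Fernández & Solodov, 2010). Gill, Kungurtsev & Robinson (2017a), referred to below as GKR, globalize such a method and add a test on the least eigenvalue of $H+J^TJ/\mu$. They prove finite termination and the second-order stationarity of certain limit points under a constraint qualification, which Andreani *et al.* (2017) weaken further. These results concern subsequences. The local analysis of Gill *et al.* (2017b) assumes a second-order sufficient condition, and hence an isolated solution.

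This paper asks which solutions can be the limit of the whole sequence. The question matters for problems with a continuous symmetry, such as eigenvalue and electronic structure problems. Their solutions are not isolated, and the multiplier usually varies along the solution set.

Two classical facts suggest a difficulty. Anstreicher & Wright (2000) show that a positive-semidefinite reduced Hessian need not make $H+J^TJ/\mu$ positive semidefinite for any $\mu>0$. In the duality theory of Rockafellar (1974), a saddle point of the augmented Lagrangian provides one multiplier that serves every global minimizer. Neither fact settles the question. The GKR method drives $\mu$ to zero and applies an inexact test at points that are not solutions. Such a test can be passed arbitrarily close to a solution at which $H+J^TJ/\mu$ is indefinite for every $\mu$ (see the end of Section 2).

Convergence of the whole sequence is known for certain first-order proximal multiplier methods on semialgebraic problems with regular constraints (Bolte *et al.*, 2018). For orthogonality constraints, Gao *et al.* (2019) report poor numerical performance of the classical multiplier update and replace it by a closed-form expression. To our knowledge, the possible limits of second-order methods have not been described, and no iteration lower bound is known for the GKR method.

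The main results are as follows. A Karush–Kuhn–Tucker (KKT) pair is called *regular* if it satisfies strict complementarity and the active-constraint gradients are linearly independent.

1. A *curvature defect* $\kappa$ is attached to each KKT pair. It is the least negative curvature, in units of $\mu$, seen at nearby points with residual $o(\mu)$. For definable problems, the regular pairs with $\kappa=0$ have only finitely many multipliers (Corollary 2.5). Near a regular local minimizer of such a problem, $\kappa$ equals the squared slope of the multiplier along the solution set, on an open dense subset of that set (Theorem 2.6).

2. A strictly complementary limit of the GKR method at which the multiplier safeguard is inactive must have $\kappa=0$ (Theorem 3.3). The cause is the rule that resets $\mu$ after a successful iteration. The same conclusion holds for the method of multipliers if $\mu$ is bounded and the subproblems are solved to second order with accuracy $o(\mu)$ (Theorem 3.4).

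3. Suppose that the GKR method is applied to trace minimization, with the wanted eigenvalues not all equal, a large enough safeguard and the Hessian assumption of GKR. Then it does not converge, even if it is started at a solution (Theorem 4.3). Its optimality measure at iteration $k$ is eventually bounded below by a positive multiple of $k^{-2}$ (Theorem 4.4).

These results are consistent with the theorems of GKR. They show that subsequential convergence cannot be improved to convergence, even for a quadratic objective and quadratic constraints with independent gradients.

The rest of this section fixes the notation and summarizes the GKR method. Section 2 studies the curvature defect, Section 3 relates it to the iterates, and Section 4 treats orthogonality constraints. Section 5 gives some conclusions.

### 1.1 *Notation*

The norm $\|\cdot\|$ is Euclidean, and $v=(x,y)$ denotes a primal–dual pair. The KKT residual is

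$$r(v)=\big\|\big(c(x),\ \min(x,\,g(x)-J(x)^Ty)\big)\big\|,$$

and $v$ is a KKT pair if $r(v)=0$. Let $\mathcal F(x)=\{i:x_i>0\}$.

For a set $\mathcal F$ of primal indices with complement $\mathcal A$, let $H_{\mathcal F}$ be the corresponding principal submatrix of $H$, and let $J_{\mathcal F}$ consist of the corresponding columns of $J$. Define

$$R_{\mathcal F}(v)=\big([g-J^Ty]_{\mathcal F},\ c(x),\ [x]_{\mathcal A}\big),\qquad \xi_{\mathcal F}(v,\mu)=\max\big\{0,\,-\lambda_{\min}(H_{\mathcal F}+J_{\mathcal F}^TJ_{\mathcal F}/\mu)\big\}.$$

The quantity $\xi_{\mathcal F}(v,\mu)$ is nondecreasing in both $\mathcal F$ and $\mu$.

A KKT pair $v^*$ is *strictly complementary* if $[g-J^Ty^*]_i>0$ for all $i\notin\mathcal F(x^*)$. In that case $r=\|R_{\mathcal F(x^*)}\|$ near $v^*$. The pair is regular if, in addition, $J_{\mathcal F(x^*)}(x^*)$ has full row rank.

### 1.2 *Background*

The following properties of Algorithm 5 of GKR are the only ones needed. Its regularization parameter is written here as $\mu_k$ and its line-search penalty parameter as $\nu_k$. The merit function is

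$$M(v;y^E,\mu)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac1{2\mu}\|c(x)+\mu(y-y^E)\|^2 .$$

**Curvature estimate.** Fix $\gamma,\epsilon_a\in(0,1)$ and $\theta>0$. At $v_k$, with $x_k\ge0$ and $r_k=r(v_k)$, the method computes $\xi_k$ such that

$$\xi_k\ge\theta\,\xi_{\mathcal F_k}(v_k,\mu_{k-1}),\qquad \mathcal F_k=\big\{i:[x_k]_i>\min\big(\epsilon_a,\max(\mu_{k-1},r_k^\gamma)\big)\big\}. \tag{1.1}$$

Put $\chi_k=\max(r_k,\xi_k)$.

**Parameter updates.** Each iterate is of one of three types.

- It is a *V–O-iterate* if one of two measures equivalent to $\chi_k$ is at most half of an associated positive bound, which is then halved. Thus there are infinitely many V–O-iterates if and only if $\liminf\chi_k=0$, and in that case $\chi_k\to0$ along them. The updates are
$$y_k^E=y_k,\qquad \tau_k\le\tau_{k-1},\qquad \mu_k=\min(\mu_0,\chi_k^\gamma). \tag{1.2}$$

- Otherwise it is an *M-iterate* if, with $\pi_k=y^E_{k-1}-c(x_k)/\mu_{k-1}$,
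$$\big\|\min\big(x_k,\,g(x_k)-J(x_k)^T(2\pi_k-y_k)\big)\big\|\le\tau_{k-1},\quad \|y_k-\pi_k\|\le\tau_{k-1},\quad \xi_k\le\tau_{k-1}. \tag{1.3}$$
Then $y^E_k$ is the projection of $y_k$ onto $[-y_{\max},y_{\max}]^m$, and
$$\tau_k=\tfrac12\tau_{k-1},\qquad \mu_k=\min\big(\tfrac12\mu_{k-1},\chi_k^\gamma\big). \tag{1.4}$$

- Otherwise it is an *F-iterate*, and $y^E$, $\tau$ and $\mu$ are unchanged.

If $\chi_k=0$, the last rule in (1.2) and (1.4) is replaced by $\mu_k=\frac12\mu_{k-1}$.

The V–O- and M-iterates will be called *outer iterates*. Their index set is $\mathcal O$, and $k^-$ denotes the last outer index before $k$. If $\mathcal O$ is infinite, the updates imply that $\mu_k\to0$.

**The step.** The next iterate is $v_{k+1}=v_k+\alpha_k(p_k+u_k,\,q_k+w_k)$ with $0\le\alpha_k\le1$. With all functions evaluated at $v_k$,

$$Jp_k+\mu_kq_k=-c-\mu_k(y_k-y_k^E),\qquad Ju_k+\mu_{k-1}w_k=0, \tag{1.5}$$

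$$u_k^T(H+J^TJ/\mu_{k-1})u_k\le0,\qquad \|u_k\|\le\max(\xi_k,\|p_k\|). \tag{1.6}$$

At an M-iterate, $(p_k,q_k)$ minimizes

$$\nabla M(v_k;y_k^E,\mu_k)^T(p,q)+\tfrac12p^T(\widehat H_k+J^TJ/\mu_k)p+\tfrac1{2\mu_k}\|Jp+\mu_kq\|^2 \tag{1.7}$$

subject to $x_k+p\ge0$. Assumption 3.1 of GKR requires the Hessian approximations to satisfy

$$\sup_k\|\widehat H_k\|<\infty,\qquad \inf_k\lambda_{\min}\big(\widehat H_k+J(x_k)^TJ(x_k)/\mu_k\big)>0. \tag{1.8}$$

**The flexible line search.** We have $\nu_k\ge\mu_k$, and one of two cases occurs.

- $M(\,\cdot\,;y_k^E,\nu_k)$ does not increase, and $\nu_k'=\nu_k$.
- $\nu_k>\mu_k$, $M(\,\cdot\,;y_k^E,\mu_k)$ does not increase, and $\nu_k'=\max(\frac12\nu_k,\mu_k)$. This case will be called a *cut*.

In both cases $\nu_{k+1}=\max(\nu'_k,\mu_{k+1})$.

**Termination.** Each of the two termination tests requires $\min(\mu_{k-1},\mu_k)\le\tau_{\rm stop}$. The tests do not otherwise affect the iterates, and a *run* means the infinite sequence obtained by omitting them. Theorem 3.6 of GKR states that $\mathcal O$ is infinite if (1.8) holds and $\{x_k\}$ is bounded.

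## 2. The curvature defect of a KKT pair

DEFINITION 2.1 (Curvature defect) Let $R_{\mathcal F}(v^*)=0$. The *defect* $\kappa_{\mathcal F}(v^*)$ is the least $\bar\kappa\in[0,\infty]$ for which there are sequences $v_j\to v^*$ and $\mu_j\to0^+$ with

$$R_{\mathcal F}(v_j)=o(\mu_j)\qquad\text{and}\qquad \limsup_j\,\xi_{\mathcal F}(v_j,\mu_j)/\mu_j\le\bar\kappa .$$

For a KKT pair, $\kappa(v^*)$ means $\kappa_{\mathcal F(x^*)}(v^*)$.

A diagonal argument shows that the least value is attained. The first lemma shows that a direction along which the residual is nearly constant produces negative curvature if it changes the multiplier.

LEMMA 2.2 Suppose that $v_j\to v^*$, $\mu_j\to0^+$ and $(u_j,w_j)\to(u,w)$, with

$$R_{\mathcal F}'(v_j)(u_j,w_j)=o(\mu_j)\qquad\text{and}\qquad\limsup_j\,\xi_{\mathcal F}(v_j,\mu_j)/\mu_j\le\bar\kappa<\infty .$$

Then, for every vector $a$,

$$2w^TJ_{\mathcal F}(x^*)a-\|J_{\mathcal F}(x^*)a\|^2\le\bar\kappa\|u\|^2 . \tag{2.1}$$

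Equivalently, $\|Pw\|^2\le\bar\kappa\|u\|^2$, where $P$ is the orthogonal projector onto the range of $J_{\mathcal F}(x^*)$.

*Proof.* Evaluate all matrices at $v_j$ and put $b_j=[u_j]_{\mathcal F}$. The first hypothesis gives $[u_j]_{\mathcal A}=o(\mu_j)$, and hence

$$H_{\mathcal F}b_j=J_{\mathcal F}^Tw_j+o(\mu_j),\qquad J_{\mathcal F}b_j=o(\mu_j).$$

In particular, $b_j^TH_{\mathcal F}b_j=o(\mu_j)$. The vector $z_j=b_j-\mu_ja$ therefore satisfies

$$z_j^T\big(H_{\mathcal F}+J_{\mathcal F}^TJ_{\mathcal F}/\mu_j\big)z_j=\mu_j\big(-2w_j^TJ_{\mathcal F}a+\|J_{\mathcal F}a\|^2\big)+o(\mu_j).$$

The left-hand side is at least $-\xi_{\mathcal F}(v_j,\mu_j)\|z_j\|^2$, and $\|z_j\|\to\|u\|$. Dividing by $\mu_j$ gives (2.1) in the limit. The maximum of the left-hand side of (2.1) over $a$ is $\|Pw\|^2$. □

The tangent to an arc of KKT pairs has the required property at points of the arc. The difficulty is to find such directions at the nearby points allowed by Definition 2.1, which may be much further than $\mu_j$ from the arc. The next assumption makes this possible without an error bound.

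ASSUMPTION 2.3 The functions $f$ and $c$ are definable in an o-minimal structure on the real field.

The assumption covers polynomial and semialgebraic functions, and functions built from them with exponentials and logarithms. Sets described by first-order formulas in definable objects are definable, so $\xi_{\mathcal F}$ and $\kappa_{\mathcal F}$ are definable. The following standard facts are used (van den Dries, 1998; van den Dries & Miller, 1996).

- (D1) A definable subset of $\mathbb R$ is a finite union of points and intervals.
- (D2) A definable family of nonempty sets has a definable selection.
- (D3) For a definable family of real functions of one variable there is an integer $N_0$ such that the domain of each function splits into at most $N_0$ points and open intervals, and the function is $C^1$ and monotone on each interval.
- (D4) Given a definable real function on a set $\mathcal S$, there is a relatively open dense definable subset of $\mathcal S$ near each point of which $\mathcal S$ is a $C^1$ manifold and the function is continuous.

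The device of bounding the variation of a definable selection is borrowed from Kurdyka (1998). No constraint qualification is needed in the next result.

THEOREM 2.4 Let Assumption 2.3 hold. Let $\sigma(t)=(x(t),y(t))$ be a definable $C^1$ arc of zeros of $R_{\mathcal F}$, with $\kappa_{\mathcal F}(\sigma(t))\le\bar\kappa<\infty$ for all $t$. Then, for all $t$,

$$\|P(t)\dot y(t)\|^2\le\bar\kappa\,\|\dot x(t)\|^2,$$

where $P(t)$ is the orthogonal projector onto the range of $J_{\mathcal F}(x(t))$.

*Proof.* Suppose not. By continuity there are a vector $a$ and a compact interval $I$ of positive length such that

$$2\dot y(t)^TJ_{\mathcal F}(x(t))a-\|J_{\mathcal F}(x(t))a\|^2>\bar\kappa\|\dot x(t)\|^2\quad\text{for all }t\in I. \tag{2.2}$$

For $s,\mu\in(0,1)$, let $\mathcal D_{s,\mu}$ be the set of $t\in I$ for which some $v$ satisfies

$$\|v-\sigma(t)\|\le s,\qquad \|R_{\mathcal F}(v)\|\le s\mu,\qquad \xi_{\mathcal F}(v,\mu)\le(\bar\kappa+s)\mu. \tag{2.3}$$

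By (D2), such a point may be chosen as a definable function $v(t,s,\mu)$.

The first step is to find one value of $\mu$ that serves many values of $t$. Fix $s$ and $t$. By Definition 2.1, the set of $\mu$ with $t\in\mathcal D_{s,\mu}$ accumulates at zero. By (D1), it contains all sufficiently small $\mu$. Dominated convergence then shows that the measure of $\mathcal D_{s,\mu}$ tends to the length $|I|$ as $\mu\to0$. Choose $\mu_s\le s$ such that $\mathcal D_{s,\mu_s}$ has measure at least $\frac12|I|$.

On $\mathcal D_{s,\mu_s}$ define

$$E_s(t)=\big(v(t,s,\mu_s)-\sigma(t),\ R_{\mathcal F}(v(t,s,\mu_s))/\mu_s\big).$$

Every component of $E_s$ is bounded in magnitude by $s$. Applying (D3) to the family indexed by $(s,\mu)$ gives $\int_{\mathcal D_{s,\mu_s}}\|\dot E_s\|\,dt\le Cs$, with $C$ independent of $s$. Hence there is a point $t_s$ at which $E_s$ is differentiable and $\|\dot E_s(t_s)\|\le2Cs/|I|$.

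Let $v_s$ and $(u_s,w_s)$ be the value and the $t$-derivative of $v(t,s,\mu_s)$ at $t_s$. Since $\mu_s$ does not depend on $t$,

$$(u_s,w_s)=\dot\sigma(t_s)+O(s),\qquad R_{\mathcal F}'(v_s)(u_s,w_s)=O(s\mu_s).$$

Take a sequence $s\to0$ along which $t_s\to t^*\in I$. By (2.3), Lemma 2.2 applies with $v^*=\sigma(t^*)$ and $(u,w)=\dot\sigma(t^*)$. Its conclusion contradicts (2.2). □

COROLLARY 2.5 Under Assumption 2.3, the set

$$\mathcal Y_0=\{y:\ (x,y)\text{ is a regular KKT pair with }\kappa(x,y)=0\text{ for some }x\}$$

is finite.

*Proof.* It suffices to consider the pairs with a given free set $\mathcal F$. They form a definable set. If their multipliers are infinite in number, then by (D1) some component $y_i$ takes every value in an interval. By (D2) and (D3), the set contains a definable $C^1$ arc with $y_i(t)=t$. Regularity gives $P(t)=I$, so Theorem 2.4 with $\bar\kappa=0$ gives $\dot y=0$, which is a contradiction. □

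The next result shows that the constant in Theorem 2.4 is exact. Let $v^*$ be a regular KKT pair with $x^*$ a local minimizer, and put $f^*=f(x^*)$ and $\mathcal F=\mathcal F(x^*)$. Take an open ball about $x^*$ in which every feasible point has $f\ge f^*$, and let $\mathcal S$ be the set of feasible points in the ball with $f=f^*$.

If the ball is small enough, each $x\in\mathcal S$ forms a regular KKT pair, with free set $\mathcal F$ and multiplier

$$y(x)=(J_{\mathcal F}J_{\mathcal F}^T)^{-1}J_{\mathcal F}[g]_{\mathcal F}.$$

This formula defines a $C^1$ function on the ball. The *slope of the multiplier* at $x\in\mathcal S$ is

$$\ell(x)=\limsup_{x'\to x,\ x'\in\mathcal S}\frac{\|y(x')-y(x)\|}{\|x'-x\|},$$

with $\ell(x)=0$ if $x$ is isolated in $\mathcal S$.

THEOREM 2.6 With $\mathcal S$ as above, the following hold.

(1) $\kappa(x,y(x))\le\ell(x)^2$ for every $x\in\mathcal S$.

(2) Under Assumption 2.3, equality holds on a relatively open dense subset of $\mathcal S$.

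*Proof.* For part (1) it is enough to treat $x^*$. Fix the active variables at zero and work in the remaining ones. Let $\bar\kappa>\ell(x^*)^2$. Choose a smaller closed ball $\mathcal B$ about $x^*$ such that

$$\|y(x)-y^*\|^2<\bar\kappa\|x-x^*\|^2\quad\text{for }x\in\mathcal S\cap\mathcal B,\ x\ne x^*. \tag{2.4}$$

Let $x_\mu$ minimize over $\mathcal B$ the proximal augmented Lagrangian (cf. Rockafellar, 1976)

$$\Phi_\mu(x)=f(x)-c(x)^Ty^*+\tfrac1{2\mu}\|c(x)\|^2+\tfrac12\bar\kappa\mu\|x-x^*\|^2 .$$

Take a sequence $\mu\to0$ with $x_\mu\to\bar x$. Since $\Phi_\mu(x_\mu)\le f^*$, the point $\bar x$ belongs to $\mathcal S$. Put $\bar y=y(\bar x)$ and $a_\mu=c(x_\mu)/\mu$.

As $J_{\mathcal F}(\bar x)$ has full row rank, there is a feasible point within $O(\|c(x_\mu)\|)$ of $x_\mu$, and $f\ge f^*$ at that point. The gradient of $f-c^T\bar y$ vanishes at $\bar x$, so

$$f(x_\mu)-c(x_\mu)^T\bar y\ge f^*-o(\|c(x_\mu)\|).$$

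It follows that

$$0\ge\frac{\Phi_\mu(x_\mu)-f^*}{\mu}\ge a_\mu^T(\bar y-y^*)+\tfrac12\|a_\mu\|^2-o(\|a_\mu\|)+\tfrac12\bar\kappa\|x_\mu-x^*\|^2 . \tag{2.5}$$

Thus $a_\mu$ is bounded. Completing the square and taking limits gives $\bar\kappa\|\bar x-x^*\|^2\le\|\bar y-y^*\|^2$. By (2.4), $\bar x=x^*$, and then (2.5) gives $a_\mu\to0$.

Consequently, $x_\mu$ is eventually an unconstrained local minimizer of $\Phi_\mu$. At $v_\mu=(x_\mu,y^*-a_\mu)$ its optimality conditions give

$$[g-J^Ty]_{\mathcal F}=-\bar\kappa\mu[x_\mu-x^*]_{\mathcal F}=o(\mu),\qquad \xi_{\mathcal F}(v_\mu,\mu)\le\bar\kappa\mu .$$

Also $c(x_\mu)=\mu a_\mu=o(\mu)$. Hence $\kappa(v^*)\le\bar\kappa$, which proves part (1).

For part (2), apply (D4) to the function $x\mapsto\kappa(x,y(x))$, and let $x$ belong to the resulting subset. If $x$ is isolated, part (1) gives equality. Otherwise $\ell(x)=\|y'(x)u\|$ for some unit tangent vector $u$. Choose a definable $C^1$ arc in $\mathcal S$ that starts at $x$ with tangent $u$. Given $\epsilon>0$, the defect is at most $\kappa(x,y(x))+\epsilon$ on a short initial piece of the arc. Theorem 2.4 gives $\ell(x)^2\le\kappa(x,y(x))+\epsilon$. □

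*Discussion.* By part (1), the defect vanishes at every regular strict local minimizer.

The exceptional set in part (2) cannot be removed. Translate the variables so that the bounds are inactive, and consider

$$f=x_1x_3+x_1^2x_2^2+x_2^4,\qquad c=x_3.$$

The minimizers are $(t,0,0)$ with $y=t$, so $\ell\equiv1$. At each of them, $H+J^TJ/\mu$ is indefinite for all $\mu>0$. However, at $x=(0,s,0)$, $y=0$ and $\mu=s^2$, the residual is $4|s|^3$ and

$$H+J^TJ/\mu=\begin{pmatrix}2s^2&0&1\\0&12s^2&0\\1&0&s^{-2}\end{pmatrix}$$

is positive definite. The defect at the origin is therefore zero. In particular, the defect cannot be computed from the Hessian at the solution.

## 3. Limits of the iterates

In Lemmas 3.1 and 3.2 and Theorem 3.3, the run is assumed to have infinitely many outer iterates. The proofs use only (1.1)–(1.4), so they do not depend on how the steps are computed.

If there are infinitely many M-iterates, then $\tau_k\to0$. Along M-iterates with $x_k$ bounded, (1.3) gives

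$$\big\|\min\big(x_k,g(x_k)-J(x_k)^Ty_k\big)\big\|+\xi_k=O(\tau_{k-1}),\qquad c(x_k)=\mu_{k-1}\big(y^E_{k-1}-y_k+O(\tau_{k-1})\big). \tag{3.1}$$

LEMMA 3.1 If a subsequence of the iterates converges to a strictly complementary KKT pair $v^*$ with $\kappa(v^*)>0$, then $\liminf\chi_k/\mu_{k-1}>0$ along that subsequence.

*Proof.* Let $\mathcal F=\mathcal F(x^*)$. Since $r_k\to0$ and $\mu_k\to0$, we have $\mathcal F\subseteq\mathcal F_k$ and $\|R_{\mathcal F}(v_k)\|=r_k$ for large $k$ in the subsequence. By (1.1), $\xi_{\mathcal F}(v_k,\mu_{k-1})\le\xi_k/\theta$. A further subsequence with $\chi_k=o(\mu_{k-1})$ would therefore give $\kappa(v^*)=0$. □

The next lemma contains the mechanism. Near a pair with positive defect, a V–O-iterate *increases* $\mu$ but does not increase $\tau$. The M-test then becomes too accurate to be passed without a large change in the multiplier.

LEMMA 3.2 Suppose that the outer iterates are bounded, and that each of their limit points is a strictly complementary KKT pair with $\kappa>0$ and $\|y\|_\infty<y_{\max}$. Then the following hold.

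(1) There are infinitely many V–O-iterates, and $\mu_k/\mu_{k-1}\to\infty$ along them.

(2) There are infinitely many M-iterates, and $\mu_k=\frac12\mu_{k-1}$ at all but finitely many of them.

(3) $\tau_k/\mu_k\to0$.

(4) $y^E_{k-1}=y_{k^-}$ for large $k$, and $\liminf\|y_k-y_{k^-}\|>0$ along the M-iterates.

*Proof.* The hypothesis gives $r_k\to0$ on $\mathcal O$. Also $\xi_k\to0$ along each type of outer iterate that occurs infinitely often. Hence $\chi_k\to0$ on $\mathcal O$, and there are infinitely many V–O-iterates.

By Lemma 3.1 and compactness, there is a $\delta>0$ such that

$$\chi_k\ge\delta\mu_{k-1}\quad\text{for all large }k\in\mathcal O. \tag{3.2}$$

As $\gamma<1$ and $\mu_k\to0$, it follows that $\chi_k^\gamma/\mu_{k-1}\to\infty$ on $\mathcal O$. The updates (1.2) and (1.4) now give the stated behaviour of $\mu_k$. Since $\mu_k\to0$, there must be infinitely many M-iterates. This proves parts (1) and (2).

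For large $k$, the ratio $\tau_k/\mu_k$ is unchanged at F- and M-iterates. At V–O-iterates it is multiplied by factors that tend to zero. This proves part (3).

The projection that defines $y^E_k$ is eventually inactive, so $y^E_{k-1}=y_{k^-}$ for large $k$. At M-iterates, (3.1) and part (3) give

$$\chi_k\le\mu_{k-1}\big(\|y_k-y_{k^-}\|+o(1)\big).$$

Comparison with (3.2) proves part (4). □

THEOREM 3.3 Consider a run with infinitely many outer iterates.

(1) If the outer iterates converge to a strictly complementary KKT pair $v^*$ with $\|y^*\|_\infty<y_{\max}$, then $\kappa(v^*)=0$.

(2) If $\{x_k\}_{k\in\mathcal O}$ converges to a feasible point $x^*$ at which $J_{\mathcal F(x^*)}$ has full row rank, then $\{y_k\}_{k\in\mathcal O}$ converges to a multiplier $y^*$ for $x^*$. If, in addition, Assumption 2.3 holds, $v^*$ is strictly complementary and $\|y^*\|_\infty<y_{\max}$, then $y^*$ belongs to the finite set $\mathcal Y_0$.

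*Proof.* If $\kappa(v^*)>0$ in part (1), then Lemma 3.2(4) contradicts convergence.

For part (2), the properties of V–O-iterates and (3.1) give $\min(x_k,g(x_k)-J(x_k)^Ty_k)\to0$ on $\mathcal O$. Hence $[g(x_k)-J(x_k)^Ty_k]_{\mathcal F(x^*)}\to0$. By the rank condition, $y_k$ converges on $\mathcal O$, and the limit $v^*$ is a KKT pair. The last assertion follows from part (1) and Corollary 2.5. □

The same restriction applies to the method of multipliers with accurate second-order subproblem solutions. Methods that use second-order subproblem tests are described by Andreani *et al.* (2010).

THEOREM 3.4 Let $\{\mu_j\}$ be any bounded positive sequence, and let $y_j=y_{j-1}-c(x_j)/\mu_j$. Suppose that

$$\min\big(x_j,g(x_j)-J(x_j)^Ty_j\big)=o(\mu_j)\qquad\text{and}\qquad\xi_{\mathcal F_j}(v_j,\mu_j)=o(\mu_j),$$

where $\mathcal F_j=\{i:[x_j]_i>\epsilon_j\}$ and $\epsilon_j\to0$. If $v_j$ converges to a strictly complementary KKT pair $v^*$, then $\kappa(v^*)=0$.

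*Proof.* Convergence of $y_j$ gives $c(x_j)=o(\mu_j)$. With $\mathcal F=\mathcal F(x^*)$, it follows that $\|R_{\mathcal F}(v_j)\|+\xi_{\mathcal F}(v_j,\mu_j)\le\eta_j\mu_j$ for some positive $\eta_j\to0$. Put $\mu_j'=\eta_j^{1/2}\mu_j$. Then $\mu_j'\to0$, and the monotonicity of $\xi_{\mathcal F}$ gives $\|R_{\mathcal F}(v_j)\|+\xi_{\mathcal F}(v_j,\mu_j')=o(\mu_j')$. □

The two accuracy conditions hold, in particular, when each $x_j$ is an exact local minimizer of the augmented Lagrangian subject to $x\ge0$. The parameters $\mu_j$ may tend to zero at any rate.

## 4. Orthogonality constraints

Let $X\in\mathbb R^{N\times K}$ with $2\le K\le N$, and consider the constraint

$$c(X)=\tfrac12(X^TX-I)=0.$$

Matrices carry the Frobenius inner product, and the symmetric $K\times K$ matrices are identified isometrically with $\mathbb R^m$. To obtain the format (NP), let $x$ consist of the numbers $X_{ij}+2$. The bounds are then inactive at every feasible point.

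Write $[U,V]=UV-VU$ and $\operatorname{sym}U=\frac12(U+U^T)$. We have $J(X)U=\operatorname{sym}(X^TU)$ and $J(X)^TY=XY$, so every KKT pair is regular.

LEMMA 4.1 Let $f$ be of class $C^2$ with $f(XQ)=f(X)$ for all orthogonal $Q$. Then every KKT pair satisfies

$$\kappa(X,Y)\ge\big(\lambda_{\max}(Y)-\lambda_{\min}(Y)\big)^2 .$$

*Proof.* Assume that the defect is finite. All variables are free, and the residual is $R(X,Y)=(G,c(X))$ with $G=\nabla f(X)-XY$. At every point,

$$R(XQ,Q^TYQ)=(GQ,\ Q^Tc(X)Q).$$

Take $Q=e^{t\Omega}$ with $\Omega$ skew-symmetric and differentiate at $t=0$. This gives

$$R'(X,Y)\big(X\Omega,[Y,\Omega]\big)=O(\|R(X,Y)\|).$$

Lemma 2.2 therefore applies along the sequences of Definition 2.1, and yields $\|[Y,\Omega]\|^2\le\kappa(X,Y)\|\Omega\|^2$. Now take $\Omega=ab^T-ba^T$, where $a$ and $b$ are orthonormal eigenvectors for the extreme eigenvalues of $Y$. □

By Theorem 3.3, for any such objective the outer iterates can converge to a feasible point with the safeguard inactive only if the multiplier is a multiple of the identity.

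The rest of this section concerns the trace minimization problem

$$\underset{X}{\text{minimize}}\ \tfrac12\operatorname{tr}(X^TAX)\quad\text{subject to}\quad c(X)=0,\quad X_{ij}\ge-2, \tag{TM}$$

where $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_N$. It is assumed throughout that

$$\lambda_1<\lambda_K\qquad\text{and}\qquad y_{\max}>\sqrt K\,\|A\|_2. \tag{4.1}$$

Here $H(X,Y)U=AU-UY$, and the optimal value is $f^*=\frac12\sum_{i\le K}\lambda_i$. The optimal multipliers are the symmetric matrices with eigenvalues $\lambda_1,\dots,\lambda_K$. By the rearrangement inequality for eigenvalues, this set has diameter

$$\Delta=\Big(\sum_{i=1}^K(\lambda_i-\lambda_{K+1-i})^2\Big)^{1/2}>0 .$$

If $\bar X$ is an orthonormal polar factor of $X$, then $f(X)-f(\bar X)=\langle\bar X^TA\bar X,c(X)\rangle$. Hence

$$f(X)\ge f^*-\|A\|\,\|c(X)\|\quad\text{for all }X. \tag{4.2}$$

LEMMA 4.2 Consider a run on (TM).

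(1) Along any subsequence on which $\chi_k\to0$, the iterates are bounded, $\mathcal F_k$ eventually contains every index, and $Y_k=X_k^TAX_k+o(1)$. Every limit point is a KKT pair whose multiplier is optimal.

(2) If $\mathcal O$ is infinite, then $\chi_k\to0$ on $\mathcal O$.

(3) If (1.8) holds, then $\mathcal O$ is infinite.

*Proof.* For part (1), $c(X_k)\to0$ implies that each row of $X_k$ has norm at most $1+o(1)$. Every component of $x_k$ is then at least $1-o(1)>\epsilon_a$. Thus all variables are free, $AX_k-X_kY_k\to0$, and $Y_k=X_k^TAX_k+o(1)$.

Let $(X,Y)$ be a limit point. The range of $X$ is invariant under $A$, and $Y$ represents the restriction of $A$ to it. Given unit vectors $b$ and $z$ with $X^Tz=0$, choose $z_k\to z$ with $X_k^Tz_k=0$. Then $J(X_k)(z_kb^T)=0$, and (1.1) gives $z^TAz\ge b^TYb$ in the limit. The eigenvalues of $Y$ are therefore the $K$ smallest eigenvalues of $A$.

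For part (2), it suffices to consider an infinite sequence of M-iterates. The estimates $Y^E_k$ are bounded, by part (1) at V–O-iterates and by the projection at M-iterates. At an M-iterate, write $X=X_k$, $\mu=\mu_{k-1}$, $\tau=\tau_{k-1}$ and $G=AX-X(2\pi_k-Y_k)$. By (1.3),

$$\mu G=Xc(X)+O(\mu\|X\|).$$

Moreover, $G_{ij}\ge-\tau$, and once $\tau<2$ we have $G_{ij}\le\tau$ whenever $X_{ij}\ge0$. In all cases $X_{ij}G_{ij}\le\tau|X_{ij}|$.

Put $W=XX^T$ and let $W_{ii}$ be its largest diagonal entry, so that $\|X\|^2\le NW_{ii}$. Summing the last inequality over $j$ gives

$$\tfrac12(W_{ii}^2-W_{ii})\le\tfrac12[W^2-W]_{ii}=[Xc(X)X^T]_{ii}\le O(\mu)(1+W_{ii}).$$

Hence $W_{ii}\le1+o(1)$. It follows that the $X_k$ are bounded, that all variables are eventually free, and that $G\to0$.

Let $X$ now denote a limit point of these $X_k$. Then $Xc(X)=0$, so every singular value of $X$ is $0$ or $1$. Along the corresponding subsequence, $\mu_{k-1}Y_k\to-c(X)$. Multiplying the curvature test by $\mu_{k-1}$ and taking limits gives

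$$\langle U,Uc(X)\rangle+\|\operatorname{sym}(X^TU)\|^2\ge0\quad\text{for all }U.$$

If $X$ had rank less than $K$, there would be unit vectors with $Xb=0$ and $X^Tz=0$. The left-hand side equals $-\frac12$ at $U=zb^T$, which is impossible. Thus $X$ is feasible, and (3.1) gives $\chi_k\to0$.

For part (3), suppose that $\mathcal O$ is finite. Then $Y_k^E$, $\mu_k$ and $\nu_k$ are eventually constant, and the merit function is eventually nonincreasing. By (4.2), $c(X_k)$ is bounded, and hence so is $X_k$. This contradicts Theorem 3.6 of GKR. □

By Lemmas 4.1 and 4.2 and condition (4.1), the hypotheses of Lemma 3.2 hold for every run on (TM) with infinitely many outer iterates. The resulting oscillation can be described exactly.

THEOREM 4.3 Let (4.1) hold, and consider a run on (TM) with infinitely many outer iterates. This includes every run that satisfies (1.8), whatever the starting point. Then there are infinitely many M-iterates, and along them

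$$\|Y_k-Y_{k^-}\|\to\Delta\qquad\text{and}\qquad\liminf\|X_k-X_{k^-}\|\ge\frac{\Delta}{2\|A\|_2}.$$

In particular, neither the primal nor the dual iterates converge.

*Proof.* Take any subsequence of M-iterates along which $Y_k\to Y$ and $Y_{k^-}\to\widetilde Y$. Both limits are optimal multipliers. Write $\mu=\mu_{k-1}$ and $Z=\widetilde Y-Y$. By (3.1) and Lemma 3.2,

$$G_k:=AX_k-X_kY_k=o(\mu),\qquad X_k^TX_k=I+2\mu Z+o(\mu). \tag{4.3}$$

The skew-symmetric part of the identity $X_k^TG_k=X_k^TAX_k-X_k^TX_kY_k$ gives $[Z,Y]=0$ in the limit. Hence $Y$ and $\widetilde Y$ commute.

Fix a skew-symmetric $\Omega$ and a symmetric $S$. Put $\Gamma=\Omega+\mu S$, $U=X_k\Gamma$ and $T=[Y,\Omega]$. We have

$$HU=X_k[Y_k,\Gamma]+G_k\Gamma,\qquad \Gamma\Gamma^T-\Gamma^T\Gamma=2\mu[\Omega,S].$$

Together with (4.3), these identities give

$$\langle U,HU\rangle=\mu\big(2\langle T,S\rangle+\langle[Z,\Omega],T\rangle\big)+o(\mu),\qquad JU=\mu\big(S+[Z,\Omega]\big)+o(\mu).$$

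Since $\xi_k\le\tau_{k-1}=o(\mu)$, the curvature test implies that

$$2\langle T,S\rangle+\langle[Z,\Omega],T\rangle+\|S+[Z,\Omega]\|^2\ge0 .$$

The choice $S=-[\widetilde Y,\Omega]$ reduces this inequality to

$$\big\langle[Y,\Omega],[\widetilde Y,\Omega]\big\rangle\le0 .$$

Let $b_1,\dots,b_K$ be common orthonormal eigenvectors of $Y$ and $\widetilde Y$, with eigenvalues $\zeta_i$ and $\tilde\zeta_i$. Taking $\Omega=b_ib_j^T-b_jb_i^T$ gives

$$(\zeta_i-\zeta_j)(\tilde\zeta_i-\tilde\zeta_j)\le0\quad\text{for all }i,j.$$

The two matrices therefore carry the eigenvalues $\lambda_1,\dots,\lambda_K$ in opposite orders, and $\|Y-\widetilde Y\|=\Delta$. As the subsequence was arbitrary, the first assertion follows. The second follows from the relation $Y_k=X_k^TAX_k+o(1)$ on $\mathcal O$. □

The last result shows that the oscillation is costly when the termination tests are in place.

THEOREM 4.4 Let (4.1) hold. Consider a run on (TM) with infinitely many outer iterates, in which the directions $p_k$ at M-iterates are bounded. This includes every run that satisfies (1.8). Then there is a $\delta>0$, depending on the run, such that

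$$\mu_k\ge\delta k^{-2}\ \text{ for all }k\ge1,\qquad \max(r_k,\xi_k)\ge\delta k^{-2}\ \text{ for all large }k.$$

Consequently, for every $\tau_{\rm stop}>0$, the method takes at least $(\delta/\tau_{\rm stop})^{1/2}$ iterations to terminate.

*Proof.* A *stage* consists of the iterations from an outer index $k$ to the next outer index $l$. It is an *M-stage* if both ends are M-iterates. Within a stage, $\mu_i=\mu:=\mu_k$ and $Y_i^E=Y_k$ for $k\le i<l$. Only large $k$ are considered, and all implied constants are independent of the stage.

*Step 1: estimates at M-iterates.* By (3.1) and Lemma 3.2, $c(X_k)=O(\mu_k)$ and $G_k=AX_k-X_kY_k=o(\mu_k)$.

If $Y_kb=\zeta b$ with $\|b\|=1$, then $(A-\zeta I)X_kb=G_kb$ and $\|X_kb\|\to1$. Thus $\zeta$ is within $o(\mu_k)$ of an eigenvalue of $A$. The ordered eigenvalues of $Y_k$ tend to $\lambda_1,\dots,\lambda_K$, so $\operatorname{tr}Y_k=2f^*+o(\mu_k)$. Since $X_k^TAX_k=(I+2c(X_k))Y_k+X_k^TG_k$, we obtain

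$$c(X_k)=O(\mu_k),\qquad f(X_k)=f^*+O(\mu_k). \tag{4.4}$$

Next we check that (1.8) implies the hypothesis on $p_k$. At an M-iterate, $\nabla_xM(v_k;Y_k,\mu_k)$ is bounded by (4.4). Also $\nabla_yM=c(X_k)$, and (1.5) gives $\langle c(X_k),q_k\rangle=O(\mu_k+\|p_k\|)$. The minimum of (1.7) is nonpositive, so (1.8) gives $\|p_k\|^2=O(\mu_k+\|p_k\|)$. Hence $p_k$ is bounded.

By (1.6), $u_k$ is also bounded. Split $u_k$ into its components in the null space of $J$ and the range of $J^T$. The second component is $O(\|Ju_k\|)$. Applying (1.1) to the first, and using (1.6), gives

$$\|Ju_k\|^2/\mu_{k-1}\le-\langle u_k,Hu_k\rangle\le(\xi_k/\theta)\|u_k\|^2+O(\|u_k\|\,\|Ju_k\|).$$

Since $Ju_k=-\mu_{k-1}w_k$ and $\xi_k=o(\mu_{k-1})$, it follows that

$$w_k=O(1)\quad\text{at M-iterates}. \tag{4.5}$$

*Step 2: the ratio $\varrho_k=\nu_k/\mu_k$ is bounded on $\mathcal O$.* Consider an M-stage without a cut, and put $\nu=\nu_k\ge\mu$. Then $M(v_l;Y_k,\nu)\le M(v_k;Y_k,\nu)$. By (4.4) at both ends,

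$$M(v_k;Y_k,\nu)=f^*+O(\mu),\qquad M(v_l;Y_k,\nu)\ge f^*-O(\mu)+\tfrac12\nu\|Y_l-Y_k\|^2 .$$

Theorem 4.3 then gives $\varrho_k\le\bar\varrho$ for some constant $\bar\varrho\ge2$.

An M-stage with $\varrho_k>\bar\varrho$ must therefore contain a cut, and its first cut halves $\nu$. Since $\mu_l=\frac12\mu$, such a stage has $\varrho_l\le\varrho_k$. Every stage that ends at an M-iterate has $\varrho_l\le2\varrho_k$. A stage that ends at a V–O-iterate has $\mu_l\ge2\mu$ by Lemma 3.2(1), so $\varrho_l\le\max(1,\frac12\varrho_k)$.

Define $\hat\varrho_k=\varrho_k$ at M-iterates and $\hat\varrho_k=2\varrho_k$ at V–O-iterates. The preceding inequalities give $\hat\varrho_l\le\max(\hat\varrho_k,2\bar\varrho)$ in every stage. Hence $\varrho_k$ is bounded on $\mathcal O$, and the number of cuts in a stage is uniformly bounded.

*Step 3: every step in an M-stage has length $O(\sqrt\mu)$.* Let $\nu\in[\mu,\nu_k]$, so that $\nu=O(\mu)$ by Step 2. We claim that the bound $M(v;Y_k,\nu)\le f^*+O(\mu)$ is equivalent, up to the implied constants, to

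$$f(X)\le f^*+O(\mu),\qquad c(X)=O(\mu),\qquad Y=O(1). \tag{4.6}$$

Clearly (4.6) implies the bound. Conversely, the bound and (4.2) give

$$\frac{\|c\|^2+\|c+\nu(Y-Y_k)\|^2}{2\nu}\le O(\mu)+O(\|c\|).$$

This yields $c=O(\mu)$, then $Y=O(1)$, and then the bound on $f$.

By Step 2, the stage splits into a bounded number of pieces, on each of which one function $M(\,\cdot\,;Y_k,\nu)$ with $\nu\in[\mu,\nu_k]$ is nonincreasing. The estimates (4.6) hold at $v_k$ by (4.4). Applying the equivalence to each piece in turn shows that they hold at every $v_i$ with $k\le i\le l$.

Let $D_i=X_{i+1}-X_i$ for $k\le i<l$. From (1.5),

$$J(X_i)D_i=-\alpha_i\big(c(X_i)+\mu(Y_i-Y_k)\big)-\mu(Y_{i+1}-Y_i)-\alpha_i(\mu_{i-1}-\mu)w_i .$$

The last term vanishes unless $i=k$, in which case it is $O(\mu)$ by (4.5). Thus $J(X_i)D_i=O(\mu)$. The constraint is quadratic, so

$$\tfrac12D_i^TD_i=c(X_{i+1})-c(X_i)-J(X_i)D_i=O(\mu).$$

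Taking the trace gives $\|D_i\|^2=O(\mu)$. By Theorem 4.3, $\|X_l-X_k\|$ is bounded away from zero. Hence there is a $\delta_1>0$ such that, in every M-stage,

$$l-k\ge\delta_1\mu_k^{-1/2}. \tag{4.7}$$

*Step 4: counting the iterations.* Call $l$ a *record* if $\mu_l$ is smaller than all earlier values. By Lemma 3.2, a large record $l$ is an M-iterate. The index $k=l^-$ is also an M-iterate, for otherwise $\mu_l=\frac12\mu_k\ge\mu_{k-1}$. Then (4.7) gives

$$\mu_l=\tfrac12\mu_k\ge\tfrac12\delta_1^2\,l^{-2}.$$

For any large $i$, the value $\mu_i$ is at least the value at the last record $l\le i$. This proves the bound on $\mu_i$, after the constant is reduced to cover the initial iterations.

Finally, suppose that $\chi_i=o(\mu_{i-1})$ along some subsequence. By Lemmas 4.2(1) and 4.1, the subsequence has a limit point with positive defect, which contradicts Lemma 3.1. Hence $\liminf\chi_i/\mu_{i-1}>0$, and the bound on $\chi_i$ follows. The iteration count follows because termination at iteration $k$ requires $\min(\mu_{k-1},\mu_k)\le\tau_{\rm stop}$. □

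*Discussion.* The slow convergence is not inherent in (TM). If $\lambda_K<\lambda_{K+1}$, the objective grows quadratically away from the solution set on the feasible manifold. Cubically regularized Newton methods on the manifold then have a locally quadratic rate (Rebjock & Boumal, 2023).

The GKR method is slow because it detects negative curvature of order $\mu$ at the solutions themselves. To remove this curvature, it must travel along the solution set to the multiplier farthest from the current estimate. The estimate is then updated, and the curvature reappears.

## 5. Conclusions

For definable problems, the curvature test of the GKR method confines its regular limits, when the safeguard is inactive, to finitely many values of the multiplier. On trace minimization under (4.1) and (1.8), no limit exists. The multiplier reverses the order of its eigenvalues asymptotically at each M-iterate, and termination requires at least of order $\tau_{\rm stop}^{-1/2}$ iterations.

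The condition $\kappa=0$ has been shown to be necessary for a limit. Its sufficiency is not claimed, and no upper bound matching Theorem 4.4 is given.

Theorem 2.6 indicates how the obstruction may be avoided. The defect is finite at every regular local minimizer, so a test that disregards negative curvature below $\mu^{1/2}$, say, can be passed near each of them with a residual of order $o(\mu)$. This threshold still tends to zero with $\mu$. The convergence of the iterates under such a test is not analysed here.
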